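\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\mv}{\check{\mu}}
\newcommand{\po}{\overline{\mathsf{P}}}
\newcommand{\pac}{\overline{\mathsf{P}}{}^{\rm ac}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\rm TV}}

\title{Robust pricing of discontinuous payoffs on multiple assets\\ by linear programming}
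\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eckstein, Guo, Lim and Ob{\l}\'oj showed that the multi-marginal martingale optimal transport problem with a Lipschitz payoff is a limit of linear programs. We extend this to discontinuous payoffs, for any number of assets and dates. With sampled marginals, the values converge almost surely for every Borel payoff of linear growth, and we identify the limit. For digital and barrier options on baskets, and marginals with densities, every discretisation converges to the no-arbitrage bound. We require that the marginals put no diffuse mass on strikes at which a calendar spread is worthless, and we show that this condition is necessary. We also give explicit error bounds, of order $n^{-1+o(1)}$ for lognormal marginals discretised on $n$ points. The proofs rest on a structural result: an approximate martingale can be made exact, with the same marginals, by changing it on an event of small probability.
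\end{abstract}

\section{Introduction}

Call prices determine the risk-neutral law of each asset at each maturity, but not the joint law across assets and maturities. The range of arbitrage-free prices of an exotic option is therefore found by optimising its expected payoff over all martingales with these marginals. For one asset this is the martingale optimal transport problem of \citet{BHLP}. For several assets it is the \emph{multi-marginal martingale optimal transport} (MMOT) problem of \citet{Lim}.

Building on \citet{GO}, \citet{EGLO} computed the MMOT value by discretising the marginals and relaxing the martingale constraint. Their Theorem 3.1 says that the resulting linear programs (LP) converge when the payoff is Lipschitz. They left the rate open, beyond the case of one asset and two dates treated by \citet{GO} for smooth payoffs. Such programs are now solved at scale, also for payoffs with jumps, see \citet{CLS}. If every calibrated model neglects the set of jumps, weak convergence still suffices. But for a digital or barrier feature on a basket, a spread or a return, calibrated models can put mass exactly on the barrier. The LP values may then converge to a wrong price, even for uniform marginals.

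In this paper we determine the marginals for which the method extends to discontinuous payoffs. The condition, Assumption \ref{ass}, can be read off the calendar spreads. Under it, Theorem \ref{thm:main} gives convergence for \emph{every} Borel payoff of linear growth when the marginals are sampled. The limit is the price bound over absolutely continuous models. For marginals with densities and payoffs built from finitely many triggers, the theorem gives convergence to the MMOT value itself, along every discretisation. When the assumption fails, both conclusions fail for a forward-start digital option. Theorem \ref{thm:rate} adds an explicit error bound for any number of assets and dates. It covers Lipschitz payoffs as well as digital and single-barrier options, and for uniform and lognormal marginals its exponent is optimal. We do not address the size of the LP, which still grows exponentially with the number of marginals.

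Earlier stability results are formulated in weak or adapted weak topologies, and so apply to continuous payoffs. We refer to \citet{BP}, \citet{Wiesel}, \citet{BJMP} and \citet{JPam} for the real line, and to \citet{JPag} for quantised marginals. When joint laws of several assets are prescribed, stability fails in general \citep{BruJ}. Our main tool, Theorem \ref{thm:repair}, is instead an estimate in total variation. Correcting an approximate martingale while keeping its marginals is the strategy of \citet{Wiesel}, who works in an adapted Wasserstein distance. Keeping most of a coupling and completing it by Strassen's theorem is a device used by \citet{BNT} and \citet{BJMP}. The closest result we know is due to \citet{MW}. For two dates and joint laws on $\R^d$, they correct a small drift using a reference martingale coupling whose density is bounded above and below, and obtain H\"older exponents up to $1/2$ for Lipschitz payoffs. Their hypothesis forces the first marginal to have bounded support. We treat one-dimensional marginals only, but need no reference coupling, irreducibility or boundedness.

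Section \ref{sec:mmot} sets up the problem. Section \ref{sec:LP} contains the convergence theorems, and Section \ref{sec:ex} applies them to examples. The structural result is proved in Section \ref{sec:structure}.

\section{The MMOT problem}\label{sec:mmot}

Fix $d\ge1$ and $T\ge2$. Let $J=\{1,\dots,T\}\times\{1,\dots,d\}$ and $\Xc=\R^J$. For $j=(t,i)$, the coordinate $x_j=x_{t,i}$ is the discounted price of asset $i$ at date $t$, and $x_t=(x_{t,i})_{i\le d}$. We write $|\cdot|$ for the $\ell_1$ norm and set $\psi(x)=1+|x|$. A \emph{payoff} is a Borel function $c:\Xc\to\R$ with $|c|\le K\psi$ for some $K$.

All measures have finite first moments. We fix probability measures $\mv=(\mu_j)_{j\in J}$ on $\R$ such that $t\mapsto\mu_{t,i}$ increases in convex order for each $i$. The set of their couplings is $\Pi(\mv)$, and $\theta=\bigotimes_j\mu_j$. Other families $\mv'$ need not be ordered, and we put
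\[
r(\mv')=2\max_{t\le T}\sum_{i\le d}\Wc_1(\mu'_{t,i},\mu_{t,i}),
\]
where $\Wc_1$ is the Wasserstein distance.

An integrable process $X$, adapted to a filtration $(\Fc_t)$, is an \emph{$\eps$-martingale} if
\[
\E\big|\E[X_{t+1}|\Fc_t]-X_t\big|\le\eps,\qquad t<T.
\]
By Jensen's inequality it is then an $\eps$-martingale in its own filtration. An adapted process $Y$ with $\E|Y_t-X_t|+\E|Y_{t+1}-X_{t+1}|\le\delta$ for all $t<T$ is an $(\eps+\delta)$-martingale. By \emph{randomisation} we mean adjoining independent uniform variables, each attached to a coordinate $(t,i)$ and revealed at date $t$. This preserves $\eps$-martingales.

Let $\Mc_\eps(\mv')$ be the set of laws of $\eps$-martingales with marginals $\mv'$, and define
\[
\po_\eps(\mv';c)=\sup_{\pi\in\Mc_\eps(\mv')}\int c\,d\pi,\qquad
\pac(\mv;c)=\sup_{\pi\in\Mc_0(\mv),\ \pi\ll\theta}\int c\,d\pi .
\]
We omit $\eps$ when it is zero, so $\po(\mv;c)$ is the MMOT value. Lower price bounds are obtained by replacing $c$ with $-c$.

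A \emph{scheme} is a sequence $(\mv^n,\eps_n)$ with $r_n:=r(\mv^n)\le\eps_n\to0$. For finitely supported $\mv^n$, the problem $\po_{\eps_n}(\mv^n;c)$ is an LP. We recall the following.

\begin{theorem}[{\citealp[Theorem 3.1 and Proposition 3.2]{EGLO}}]\label{thm:EGLO}
Let $c$ be $L$-Lipschitz. For every scheme, $\Mc_{r_n}(\mv^n)\ne\emptyset$ and $\po_{\eps_n}(\mv^n;c)\to\po(\mv;c)$. Moreover, $\po_\eps(\mv;c)\le\po_{\eps+r_n}(\mv^n;c)+LTr_n/2$ for all $\eps\ge0$.
\end{theorem}

A lower semicontinuous (l.s.c.) payoff is an increasing limit of Lipschitz functions. For such a payoff, every scheme and every $\eps>0$, it follows that
\begin{equation}\label{eq:lsc}
\liminf_n\po_{\eps_n}(\mv^n;c)\ge\po(\mv;c),\qquad
\liminf_n\po_{2\eps}(\mv^n;c)\ge\po_\eps(\mv;c).
\end{equation}

Write $C_\mu(k)=\int(x-k)^+\mu(dx)$. The price of the calendar spread with strike $k$ is
\[
D_{t,i}(k)=C_{\mu_{t+1,i}}(k)-C_{\mu_{t,i}}(k).
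\]
This function is nonnegative and $1$-Lipschitz, and it vanishes at $\pm\infty$. Let $Z_{t,i}=\{D_{t,i}=0\}$.

\begin{ass}\label{ass}
For all $t<T$ and $i\le d$, the restriction of $\mu_{t,i}$ to $Z_{t,i}$ is purely atomic, possibly zero.
\end{ass}

This holds whenever calendar spreads have a positive price at $\mu_{t,i}$-almost every strike. It also allows absorbing states such as default. We recall from \citet[Theorem A.4]{BJ} that, under any martingale coupling of $\mu_{t,i}$ and $\mu_{t+1,i}$, mass in $Z_{t,i}$ does not move, and mass in a component of $\R\setminus Z_{t,i}$ stays in the closure of that component. Hence
\begin{equation}\label{eq:BJ}
\mu_{t+1,i}|_{Z_{t,i}}-\mu_{t,i}|_{Z_{t,i}}\quad\text{is a nonnegative, purely atomic measure.}
\end{equation}

Tails are measured by
\[
\tau(p)=p+\sum_j\tau_j(p),\qquad
\tau_j(p)=\sup\Big\{\int|x|\,d\xi:\ 0\le\xi\le\mu_j,\ \xi(\R)\le p\Big\}.
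\]
These functions are concave, continuous and nondecreasing on $\R_+$, and vanish at $0$. An optimal coupling of $\mu_j'$ and $\mu_j$ shows that, for $X_j\sim\mu_j'$ and any event $A$,
\begin{equation}\label{eq:ui}
\E[|X_j|\one_A]\le\tau_j(\Prob(A))+\Wc_1(\mu'_j,\mu_j).
\end{equation}
Let $\dtv(\pi,\pi')$ be the least value of $\Prob(X\ne X')$ over $X\sim\pi$ and $X'\sim\pi'$, and let $\|\rho\|_\psi=\int\psi\,d|\rho|$. By \eqref{eq:ui},
\begin{equation}\label{eq:psi}
\|\pi-\pi'\|_\psi\le2\tau\big(\dtv(\pi,\pi')\big)+T\,r(\mv'),\qquad\pi,\pi'\in\Pi(\mv').
\end{equation}

\section{The LP approach for discontinuous payoffs}\label{sec:LP}

\subsection{Convergence of the values}

We single out the discontinuities which typically occur in contracts.

\begin{definition}
A \emph{trigger payoff} has the form $c(x)=G(x,\chi(x))$, where $\chi(x)=(\one_{\{g_\ell(x)\ge0\}})_{\ell\le L}$ and:
\begin{itemize}
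\item for each $s\in\{0,1\}^L$, the function $G(\cdot,s)$ is continuous with linear growth;
\item each $g_\ell$ is $C^1$ and depends only on $x_1,\dots,x_{t_\ell}$, for some date $t_\ell$;
\item for all $x$ and $t$, the vectors $\nabla_{x_t}g_\ell(x)\in\R^d$, over those $\ell$ with $t_\ell=t$ and $g_\ell(x)=0$, are linearly independent.
\end{itemize}
\end{definition}

Examples are digital, single- and double-barrier, range accrual and autocallable contracts on a basket or a spread, as well as forward-start digitals. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.

\noindent{\rm (i)} Let $\mu^n_j$ be the empirical measure of the first $n$ terms of an i.i.d.\ sequence with law $\mu_j$, the sequences being independent. For every payoff $c$, almost surely, $r_n\to0$ and
\[
\lim_{n\to\infty}\po_{\eps_n}(\mv^n;c)=\pac(\mv;c)\qquad\text{whenever } r_n\le\eps_n\to0.
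\]
If $c$ is l.s.c., the limit equals $\po(\mv;c)$.

\noindent{\rm (ii)} Suppose that each $\mu_j$ has a density and that $c$ is a trigger payoff. Then, for every scheme,
\[
\lim_{n\to\infty}\po_{\eps_n}(\mv^n;c)=\po(\mv;c).
\]

Conversely, suppose that Assumption \ref{ass} fails at $(t,i)$, and let $c=\one_{\{x_{t+1,i}>x_{t,i}\}}$. For every sequence $(\mv^n)$ with $r_n\to0$ there is a scheme $(\mv^n,\eps_n)$ with $\liminf_n\po_{\eps_n}(\mv^n;c)>\po(\mv;c)$.
\end{theorem}

A sampled grid misses any given $\theta$-null set, so $\pac$ cannot be replaced by $\po$ throughout (i). For instance, two assets with the same atomless marginals and $c=\one_{\{x_{T,1}=x_{T,2}\}}$ give $\po=1$ and $\pac=0$. In (ii), a first date with deterministic prices can simply be left out of the model.

The proof uses two propositions, both based on the next theorem. It is proved in Section \ref{sec:structure}.

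\begin{theorem}\label{thm:repair}
There are nondecreasing functions $\omega_{t,i}:\R_+\to[0,1]$, vanishing at $0$ and depending only on $\mu_{t,i}$ and $\mu_{t+1,i}$, with the following properties. Set $\omega=\sum_{t<T,\,i\le d}\omega_{t,i}$ and let $\eta>0$. For every $\eps$-martingale $X$ with marginals $\mv$ there is, after randomisation, a martingale $X'$ in the same filtration, with marginals $\mv$, such that
\[
\Prob(X'\ne X)\le\omega(\eps)+\eta .
\]
Furthermore:

\noindent{\rm (a)} For all $\eps>0$,
\[
\omega_{t,i}(\eps)\le\int\frac{2\eps}{\eps+D_{t,i}}\,d(\mu_{t,i}+3\mu_{t+1,i}).
\]

\noindent{\rm (b)} If $\mu_{t,i}$ is carried by a compact interval on which $D_{t,i}\ge D_0>0$, then $\omega_{t,i}(\eps)\le4\eps/D_0$.

\noindent{\rm (c)} Under Assumption \ref{ass}, $\omega(\eps)\to0$ as $\eps\to0$. If in addition the law of $X$ is absolutely continuous with respect to $\theta$, then $X'$ can be chosen with the same property.
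\end{theorem}

For a finite measure $\rho$ on $\Xc$, let $\rho_j$ be its marginals, and measure its drift by
\[
\Delta(\rho)=\sum_{t<T,\,i\le d}\ \sup_{|h|\le1}\int h(x_1,\dots,x_t)(x_{t+1,i}-x_{t,i})\,d\rho ,
\]
where $h$ is Borel. Note that $|\Delta(\rho)-\Delta(\rho')|\le2\|\rho-\rho'\|_\psi$.

\begin{proposition}\label{prop:approx}
{\rm (i)} If $\pi\in\Mc_\eps(\mv')$ and $r=r(\mv')$, then
\[
\inf_{\pi'\in\Mc_r(\mv')}\dtv(\pi,\pi')\le\omega(\eps+r).
\]
{\rm (ii)} Let Assumption \ref{ass} hold and let $r_n\to0$. Let $\rho^n$ be finite nonnegative measures on $\Xc$ with
\begin{equation}\label{eq:almost}
\Delta(\rho^n)\to0,\qquad\int(1+|x|)\,d|\rho^n_j-\mu^n_j|\to0\quad\text{for all }j.
\end{equation}
Then there are $\pi^n\in\Mc_{r_n}(\mv^n)$ with $\|\pi^n-\rho^n\|_\psi\to0$. If $\mv^n=\mv$ and $\rho^n\ll\theta$, one can take $\pi^n\ll\theta$.
\end{proposition}

\begin{proof}
(i) Let $Y\sim\pi$. By randomisation, construct an adapted $X$ with marginals $\mv$ and $\E|X_j-Y_j|=\Wc_1(\mu_j,\mu'_j)$. It is an $(\eps+r)$-martingale. Take $X'$ from Theorem \ref{thm:repair} and let $E_j=\{X_j'\ne X_j\}$.

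If $\Prob(E_j)>0$, then $X_j$ and $X'_j$ have the same law under $\Prob(\cdot|E_j)$. Let $N_j(x,\cdot)$ be the law of $Y_j$ given $X_j=x$ under this measure. Put $Y'_j=Y_j$ off $E_j$, and on $E_j$ draw $Y_j'$ from $N_j(X'_j,\cdot)$ by a further randomisation. Then $Y'$ is adapted, and $(X'_j,Y'_j)$ has the law of $(X_j,Y_j)$. Thus $Y'$ is an $r$-martingale with marginals $\mv'$, and $\{Y'\ne Y\}\subset\{X'\ne X\}$.

(ii) Let $a_j=d(\rho^n_j\wedge\mu^n_j)/d\rho^n_j$ and $\tilde\rho^n(dx)=\min_ja_j(x_j)\,\rho^n(dx)$. Then $\tilde\rho^n_j\le\mu^n_j$, and the mass removed is at most $\sum_j|\rho_j^n-\mu_j^n|(\R)$. So $s_n=1-\tilde\rho^n(\Xc)$ is nonnegative and tends to zero. The measure
\[
\hat\rho^n=\tilde\rho^n+s_n^{1-dT}\bigotimes_j(\mu^n_j-\tilde\rho^n_j),
\]
with the last term omitted if $s_n=0$, belongs to $\Pi(\mv^n)$, and $|\hat\rho^n-\rho^n|(\Xc)\to0$.

By \eqref{eq:ui} and \eqref{eq:almost}, the integral of $\psi$ against any part of $\rho^n$ or $\hat\rho^n$ of mass $p$ is at most $\tau(p)+o(1)$. Hence $\|\hat\rho^n-\rho^n\|_\psi\to0$, and $\hat\rho^n\in\Mc_{\delta_n}(\mv^n)$ with $\delta_n=\Delta(\hat\rho^n)\to0$. We conclude by (i), Theorem \ref{thm:repair}(c) and \eqref{eq:psi}. In the last case of the statement we have $\hat\rho^n\ll\theta$, and we use Theorem \ref{thm:repair} directly in place of (i).
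\end{proof}

The second proposition identifies $\pac$ as an almost sure superhedging price.

\begin{proposition}\label{prop:dual}
Under Assumption \ref{ass}, for every payoff $c$, the value $\pac(\mv;c)$ is finite and equals $\inf\sum_j\int\varphi_j\,d\mu_j$. The infimum runs over Borel $\varphi_j$ of linear growth and bounded Borel $h_{t,i}$ with
\begin{equation}\label{eq:hedge}
\sum_j\varphi_j(x_j)+\sum_{t<T,\,i\le d}h_{t,i}(x_1,\dots,x_t)(x_{t+1,i}-x_{t,i})\ge c(x)\qquad\theta\text{-a.e.}
\end{equation}
\end{proposition}

\begin{proof}
Theorem \ref{thm:repair}, applied to $X\sim\theta$ with a large $\eps$, gives some $\pi\in\Mc(\mv)$ with $\pi\ll\theta$. So $p=\pac(\mv;c)$ is finite. Integrating \eqref{eq:hedge} shows that the infimum is at least $p$.

Let $\theta_{\le t}$ be the law of $(x_1,\dots,x_t)$ under $\theta$, and consider the Banach space
\[
\mathbb B=\prod_jL^1\big((1+|x|)\mu_j\big)\times\prod_{t<T,\,i\le d}L^1(\theta_{\le t}).
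\]
For $f\ge0$ with $\int\psi f\,d\theta<\infty$, define
\[
Af=\Big(\big(\E_\theta[f|x_j]\big)_j,\ \big(\E_\theta[(x_{t+1,i}-x_{t,i})f\,|\,x_1,\dots,x_t]\big)_{t,i}\Big)\in\mathbb B.
\]
Let $e=((1)_j,(0)_{t,i})$. Then $f\theta\in\Mc(\mv)$ exactly when $Af=e$. Also, $Af_n\to e$ is condition \eqref{eq:almost} for $\rho^n=f_n\theta$ and $\mv^n=\mv$.

Let $\mathcal K\subset\mathbb B\times\R$ be the closure of the convex cone $\{(Af,a):a\le\int cf\,d\theta\}$, and let $\eta>0$. We have $(e,p)\in\mathcal K$, while $(e,p+\eta)\notin\mathcal K$ by Proposition \ref{prop:approx}(ii). The Hahn--Banach theorem gives $\Lambda\in\mathbb B^*$ and $\lambda\in\R$ such that $\lambda a\le\Lambda(b)$ for $(b,a)\in\mathcal K$, and $\Lambda(e)<\lambda(p+\eta)$. Since $\lambda p\le\Lambda(e)$, we get $\lambda>0$, and we may take $\lambda=1$.

The functional $\Lambda$ is integration against functions $\varphi_j$ and $h_{t,i}$ as in the statement. The inequality $\int cf\,d\theta\le\Lambda(Af)$ for all $f$ gives \eqref{eq:hedge}, and $\sum_j\int\varphi_j\,d\mu_j=\Lambda(e)<p+\eta$.
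\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The strong law of large numbers gives $r_n\to0$ a.s. Let $\theta^n=\bigotimes_j\mu^n_j$. A grid point formed from one prescribed term of each sequence has law $\theta$. Hence, almost surely, a given $\theta$-null set is null for every $\theta^n$, and so for every element of $\Pi(\mv^n)$. For a hedge satisfying \eqref{eq:hedge} we obtain
\[
\po_{\eps_n}(\mv^n;c)\le\sum_j\int\varphi_j\,d\mu^n_j+T\eps_n\max_{t,i}\|h_{t,i}\|_\infty .
\]
Apply the strong law along a minimising sequence in Proposition \ref{prop:dual}. This gives $\limsup_n\po_{\eps_n}(\mv^n;c)\le\pac(\mv;c)$, outside a null set which does not depend on $(\eps_n)$.

For the lower bound, write $\theta_I$ and $\theta^n_I$ for the products over $I\subset J$. We claim that, for Borel $g\in L^1(\theta)$,
\begin{equation}\label{eq:lln}
\int\Big|\int g\,d\theta^n_{J\setminus I}-\int g\,d\theta_{J\setminus I}\Big|\,d\theta^n_I\longrightarrow0\qquad\text{a.s.}
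\end{equation}
The strong law gives this on the dense subspace $\mathcal S\subset L^1(\theta)$ spanned by products of bounded functions of single coordinates.

For $I=\emptyset$ we use the classical reverse martingale argument for $U$-statistics. Let $\xi$ be the vector of first terms and $\mathcal G_n=\sigma(\mv^m:m\ge n)$. By symmetry, $\int g\,d\theta^n=\E[g(\xi)|\mathcal G_n]$, which converges a.s. The limit depends $L^1$-continuously on $g$ and equals $\int g\,d\theta$ on $\mathcal S$, hence for all $g$. For general $I$ and $g'\in\mathcal S$, apply this case to $|g-g'|$ and to $\int|g-g'|\,d\theta_{J\setminus I}$. It bounds the upper limit in \eqref{eq:lln} by $2\|g-g'\|_{L^1(\theta)}$, and the claim follows.

Now let $f\theta\in\Mc(\mv)$ and $\rho^n=f\theta^n$. Use \eqref{eq:lln} with $g=(1+|x_j|)f$ and $I=\{j\}$, and then with $g=(x_{t+1,i}-x_{t,i})f$ and $I$ the coordinates up to date $t$. This shows that \eqref{eq:almost} holds a.s. Likewise, $\int c\,d\rho^n\to\int cf\,d\theta$ a.s. Proposition \ref{prop:approx}(ii) yields $\liminf_n\po_{r_n}(\mv^n;c)\ge\int cf\,d\theta$, and a maximising sequence of densities $f$ gives the lower bound.

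For Lipschitz $c$, comparison with Theorem \ref{thm:EGLO} shows that $\pac(\mv;c)=\po(\mv;c)$. Monotone convergence extends this to l.s.c.\ payoffs.

\medskip
(ii) Let $c_*\le c$ be the l.s.c.\ envelope of $c$. It suffices to prove that every scheme satisfies
\begin{equation}\label{eq:goal}
\limsup_n\po_{\eps_n}(\mv^n;c)\le\po(\mv;c_*).
\end{equation}
Indeed, \eqref{eq:lsc} then gives convergence to $\po(\mv;c_*)$, and the constant scheme $(\mv,0)$ shows that this number is $\po(\mv;c)$.

Along a subsequence, choose $\pi^n\in\Mc_{\eps_n}(\mv^n)$ such that $\int c\,d\pi^n$ tends to the left side of \eqref{eq:goal}. By tightness, we may assume that the law of $(x,\chi(x))$ under $\pi^n$ converges weakly on $\Xc\times\{0,1\}^L$ to the law of a pair $(X,S)$. Then $X$ has marginals $\mv$, and $(2S_\ell-1)g_\ell(X)\ge0$ a.s., as this is a closed condition. By uniform integrability, $\int c\,d\pi^n\to\E[G(X,S)]$. Testing the increments against bounded continuous functions shows that $X$ is a martingale for
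\[
\Fc_t=\sigma(X_1,\dots,X_t,\ S_\ell:t_\ell\le t).
\]

We push $X$ off the barriers, to the sides recorded by $S$, without using future information. Define $V_t\in\R^d$ recursively as the solution of least Euclidean norm of
\[
\sum_{u\le t}\nabla_{x_u}g_\ell(X)\cdot V_u=2S_\ell-1\qquad\text{for all $\ell$ with $t_\ell=t$ and $g_\ell(X)=0$.}
\]
It exists by linear independence and is $\Fc_t$-measurable. Randomise with uniform variables $U_j$, and for $R\ge1$ put $W_j=V_j\one_{\{|V_j|\le R\}}+U_j/R$. Let $A_R$ be the event that $(2S_\ell-1)\nabla g_\ell(X)\cdot W>0$ for all $\ell$ with $g_\ell(X)=0$. As $R\to\infty$ we have $W\to V$, so $\Prob(A_R)\to1$.

Fix $R$. On $A_R$, for all small $s>0$, we have $(2S_\ell-1)g_\ell(X+sW)>0$ for every $\ell$. Then $c=G(\cdot,S)$ near $X+sW$, so $c_*(X+sW)\to G(X,S)$ as $s\downarrow0$.

Since $W$ is bounded and adapted, the law of $X+sW$ has drift $O(s)$. The pair $(X_j,W_j)$ has a joint density $f_j$, because $X_j$ has a density and $U_j$ is independent of $(X_j,V_j)$. By continuity of translations, the density $\int f_j(\cdot-sw,w)\,dw$ of $X_j+sW_j$ converges in $L^1$ to that of $\mu_j$. Together with uniform integrability, this shows that the laws of $X+sW$ satisfy \eqref{eq:almost} with $\mv^n=\mv$, along any sequence $s\downarrow0$. Proposition \ref{prop:approx}(ii) and Fatou's lemma give
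\[
\po(\mv;c_*)\ge\liminf_{s\downarrow0}\E[c_*(X+sW)]\ge\E[G(X,S)\one_{A_R}]-K\E[\psi(X)\one_{A_R^c}].
\]
Letting $R\to\infty$ proves \eqref{eq:goal}.

\medskip
For the converse, let the diffuse part of $\mu_{t,i}|_{Z_{t,i}}$ have mass $a>0$. Let $F$ and $q$ be the distribution and quantile functions of its normalisation. Since $F$ is continuous, $q$ is strictly increasing. Let $X$ have a law in $\Mc(\mv)$, and let $E$ be the event that $X_{t,i}$ lies in $Z_{t,i}$ and is not an atom of $\mu_{t,i}$. On $E$ we have $X_{t+1,i}=X_{t,i}$, so $c(X)=0$.

On $E$, replace $X_{t+1,i}$ by $q\big((F(X_{t,i})+\delta)\bmod1\big)$, where $0<\delta<1$. This preserves all marginals and raises the expected payoff by $a(1-\delta)$. The change is adapted and tends to zero in $L^1$ as $\delta\to0$. Hence $\po_\eps(\mv;c)\ge\po(\mv;c)+a$ for every $\eps>0$. As $c$ is l.s.c., the second inequality in \eqref{eq:lsc} and a diagonal choice of $\eps_n$ finish the proof.
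\end{proof}

\begin{remark}
The relaxation can often be dropped. Suppose that $\mu_{t+1,i}(Z_{t,i})=0$ for all $t,i$, that $r_n\to0$, and that each $\mv^n$ increases in convex order. The calendar spreads of $\mv^n$ converge uniformly. So, for fixed $\eps$, the bound in Theorem \ref{thm:repair}(a) for $\mv^n$ converges to the bound for $\mv$. The latter vanishes as $\eps\to0$, by \eqref{eq:BJ} and dominated convergence. Applying Theorem \ref{thm:repair} to $\mv^n$ and using \eqref{eq:psi}, we get $\po_{r_n}(\mv^n;c)-\po(\mv^n;c)\to0$ for every payoff. Thus Theorem \ref{thm:main}(ii) then holds also with $\eps_n=0$.
\end{remark}

\subsection{Convergence rates}

We now consider payoffs with $|c|\le K\psi$ for which there are signs $\sigma_j\in\{-1,1\}$ such that
\begin{equation}\label{eq:mono}
c(x)\le c(y)+K|x-y|\qquad\text{whenever }\sigma_j(y_j-x_j)\ge0\text{ for all }j.
\end{equation}
This class is stable under $c\mapsto-c$. It contains all Lipschitz payoffs and all payoffs which are monotone in each coordinate in a fixed direction. It also contains $g\one_A$, with $g\ge0$ Lipschitz and $\one_A$ monotone, and hence knock-in and knock-out options on baskets. Let
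\[
\kappa_n=\max_j\sup_{k\in\R}\big|\mu^n_j((-\infty,k])-\mu_j((-\infty,k])\big|.
\]
If the marginals are atomless, then $\kappa_n\to0$ for every scheme.

\begin{theorem}\label{thm:rate}
Let $c$ be as above, let $\eps_n\ge r_n$ and put $e_n=\eps_n+\tau(\kappa_n)$. Then
\[
\big|\po_{\eps_n}(\mv^n;c)-\po(\mv;c)\big|\le K\Big(5dT\,e_n+2\tau\big(\omega(5e_n)\big)\Big).
\]
If $c$ is $K$-Lipschitz, the same bound holds with $e_n=\eps_n$.
\end{theorem}

\begin{proof}
Let $X$ be an $\eps_n$-martingale whose marginals form one of the two families $\mv,\mv^n$. Let $q_j$ be their quantile functions, and $q_j'$ those of the other family. By randomisation, write $X_j=q_j(U_j)$ with $U$ adapted and each $U_j$ uniform on $(0,1)$. Put
\[
Y_j=q'_j\big((U_j+\sigma_j\kappa_n)\bmod1\big).
\]
Then $Y$ has the other family as its marginals. We have $q_j'(u-\kappa_n)\le q_j(u)\le q_j'(u+\kappa_n)$, each inequality holding when its arguments lie in $(0,1)$. Hence $\sigma_j(Y_j-X_j)\ge0$ outside an event $E_j$ of probability $\kappa_n$. By \eqref{eq:ui},
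\[
\E|Y_j-X_j|\le|\E Y_j-\E X_j|+2\E[(|X_j|+|Y_j|)\one_{E_j}]\le3\Wc_1(\mu^n_j,\mu_j)+4\tau_j(\kappa_n).
\]
So $Y$ is a $4e_n$-martingale. Use \eqref{eq:mono} outside $\bigcup_jE_j$ and the growth bound on it. Since $\tau(dT\kappa_n)\le dT\tau(\kappa_n)$, we get
\[
\E[c(X)]-\E[c(Y)]\le K\big(2Tr_n+(4+2dT)\tau(\kappa_n)\big)\le4dTKe_n .
\]

If the law of $X$ is in $\Mc_{\eps_n}(\mv^n)$, then Theorem \ref{thm:repair} and \eqref{eq:psi} give
\[
\E[c(Y)]\le\po(\mv;c)+2K\tau(\omega(4e_n)).
\]
If the law of $X$ is in $\Mc(\mv)$, then Proposition \ref{prop:approx}(i) and \eqref{eq:psi} give
\[
\E[c(Y)]\le\po_{r_n}(\mv^n;c)+2K\tau(\omega(5e_n))+KTr_n.
\]
Taking suprema over $X$ proves the bound. For Lipschitz $c$, the same argument works with $Y_j=q'_j(U_j)$ and $E_j=\emptyset$.
\end{proof}

\section{Examples}\label{sec:ex}

We apply Theorem \ref{thm:rate} to the two families used in the numerical experiments of \citet{EGLO}, with arbitrary $d$ and $T$, and then test its sharpness. Both families satisfy Assumption \ref{ass} and have densities, so Theorem \ref{thm:main} applies to them as well.

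We use the quantile grid, which puts mass $1/n$ at the quantiles of $\mu_j$ of orders $(k-\frac12)/n$, $1\le k\le n$. It has $\kappa_n\le1/(2n)$. Also $r_n=O(\tau(1/n))$, since the transport costs of the inner cells telescope to at most $2\tau_j(1/n)$, and each outer cell costs at most $3\tau_j(1/n)$. We take $r_n\le\eps_n=O(\tau(1/n))$.

\subsection{Uniform marginals}

Let $\mu_{t,i}$ and $\mu_{t+1,i}$ be uniform on $[-a,a]$ and $[-b,b]$, where $a<b$ depend on $(t,i)$. For $|k|\le a$,
\[
D_{t,i}(k)=\frac{b-a}{4}\Big(1-\frac{k^2}{ab}\Big)\ge\frac{(b-a)^2}{4b}.
\]
Theorem \ref{thm:repair}(b) gives $\omega_{t,i}(\eps)\le16b\eps/(b-a)^2$, and $\tau(p)=O(p)$. The LP error is therefore $O(\eps_n+\kappa_n)$ for every scheme, and $O(1/n)$ on the quantile grid.

\subsection{Lognormal marginals}

Let each asset have lognormal marginals with constant mean and strictly increasing variance. Then $D_{t,i}>0$ on $(0,\infty)$. Let $\Sigma$ be the variance of the logarithm under $\mu_{t+1,i}$. Far out of the money, the option with the later maturity dominates the spread, and
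\[
\log D_{t,i}(k)\sim-\frac{(\log k)^2}{2\Sigma}\qquad\text{as $k\to0$ or $k\to\infty$.}
\]
Thus $D_{t,i}^{-\alpha}$ is integrable under both marginals for every $\alpha\in(0,1)$. Since $\eps/(\eps+D)\le(\eps/D)^\alpha$, Theorem \ref{thm:repair}(a) gives $\omega(\eps)=O(\eps^\alpha)$. H\"older's inequality gives $\tau(p)=O(p^\alpha)$ as $p\to0$. As $\alpha$ is arbitrary, the LP error is $O((\eps_n+\kappa_n)^\alpha)$ for every $\alpha<1$. On the quantile grid it is at most $n^{-1+o(1)}$.

\subsection{Sharpness of the bounds}

If $\mu_j$ is atomless and $\mu_j^n$ is carried by $n$ points, then $\mu^n_j$ has an atom $k$ of mass at least $1/n$. One of the digitals $\one_{\{x_j>k\}}$ and $\one_{\{x_j\ge k\}}$ is then mispriced by at least $1/(2n)$. So no discretisation on $n$ points beats the order $1/n$ uniformly over the payoffs of Theorem \ref{thm:rate}.

The dependence on the calendar spread is also needed. Let $d=1$, $T=2$ and $a>0$. Let $\mv$ be the marginals of the martingale $(X_1,2\beta X_1)$, where $X_1$ is a symmetric sign and $\beta$ is an independent ${\rm Beta}(a,a)$ variable. On $[-2,2]$, the calendar spread is comparable to ${\rm dist}(k,\{-2,0,2\})^{a+1}$. Theorem \ref{thm:repair}(a) gives $\omega(\eps)=O(\eps^{a/(a+1)})$.

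For $c=\one_{\{x_1<0<x_2\}}$ we have $\po(\mv;c)=0$, since no martingale with these marginals crosses zero. Changing the sign of $X_2$ on $\{\beta<s\}$ preserves the marginals, creates a drift $O(s^{a+1})$ and earns a payoff of order $s^a$. Hence
\[
\po_\eps(\mv;c)-\po(\mv;c)\asymp\eps^{a/(a+1)}\qquad\text{as }\eps\to0 .
\]
Every exponent in $(0,1)$ thus occurs, and in each case Theorem \ref{thm:rate}, with $\mv^n=\mv$, gives the exact order.

\section{A structural result on approximate martingales}\label{sec:structure}

We now prove Theorem \ref{thm:repair}, starting with one asset and one period. Let $\mu$ precede $\nu$ in convex order, and put $D=C_\nu-C_\mu$ and $Z=\{D=0\}$. An \emph{$\eps$-triple} consists of a $\sigma$-field $\Fc$, an $\Fc$-measurable $X\sim\mu$ and a variable $Y\sim\nu$ such that the drift $B=\E[Y|\Fc]-X$ satisfies $\E|B|\le\eps$. Let $p(dy)$ be the conditional law of $Y$ given $\Fc$.

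We will keep the outcome $Y=y$ with probability $w(y)$, and redraw it otherwise. A \emph{weight} is an $\Fc\otimes\mathcal B(\R)$-measurable function $w$ with values in $[0,1]$. Its \emph{loss} is $\E[1-w(Y)]$. For $k\in\R$, define the random variable
\begin{equation}\label{eq:Gamma}
\Gamma_w(k)=\max\Big\{\int(y-k)^+w\,dp-(X-k)^+,\ \int(k-y)^+w\,dp-(k-X)^+\Big\}.
\end{equation}
It is nonnegative, nondecreasing and convex in $w$, and $\Gamma_0=0$. For $w=1$, both entries have expectation $D(k)$ and they differ by $B$. Hence
\begin{equation}\label{eq:G1}
\E\Gamma_1(k)\le D(k)+\eps .
\end{equation}
On $\{X\le k\}$ we have $\Gamma_1(k)\ge\int(y-k)^+dp$, and symmetrically on $\{X\ge k\}$. So, for $s>0$,
\begin{equation}\label{eq:cross}
\Prob(X\le k,\ Y\ge k+s)\vee\Prob(X\ge k,\ Y\le k-s)\le\frac{D(k)+\eps}{s}.
\end{equation}
We call $w$ \emph{admissible} if $\E\Gamma_w(k)\le D(k)$ for all $k$. The first lemma shows that the discarded mass can then be rearranged into an exact martingale step. It allows $X$ to have been changed already, which is why the errors of successive periods simply add up.

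\begin{lemma}\label{lem:complete}
Let $w$ be admissible, let $\eta\in(0,1)$, and let $X'\sim\mu$ be $\Fc$-measurable. Put $w'=(1-\eta)\one_{\{X'=X\}}w$ and $m=\int(1-w')\,dp$. There is an $\Fc$-measurable random probability measure $Q$ such that $p'=w'p+mQ$ has barycentre $X'$ and $\E p'=\nu$. If $\nu|_Z$ is purely atomic, one can take $Q\ll\nu$ a.s.
\end{lemma}

\begin{proof}
Note that $m\ge\eta$. Set
\[
z=\frac1m\Big(X'-\int y\,w'\,dp\Big),\qquad\mu'=\E[m\,\delta_z],\qquad\nu'=\E[(1-w')p].
\]
The measures $\mu'$ and $\nu'$ have the same mass and the same first moment. From $m(z-k)=X'-k-\int(y-k)w'dp$ we get
\[
m(z-k)^++\int(y-k)^+w'\,dp-(X'-k)^+=\one_{\{X'=X\}}\Gamma_{(1-\eta)w}(k)\le(1-\eta)\Gamma_w(k).
\]
Taking expectations gives $C_{\mu'}-C_{\nu'}+D\le(1-\eta)D$, that is,
\[
D':=C_{\nu'}-C_{\mu'}\ge\eta D\ge0 .
\]
So $\mu'$ precedes $\nu'$ in convex order. By \citet{Strassen}, some martingale kernel $N$ carries $\mu'$ to $\nu'$. Then $Q=N(z,\cdot)$ has the required properties.

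Suppose that $\nu|_Z$ is purely atomic. As $\{D'=0\}\subset Z$ and $\nu'\le\nu$, the restriction of $\nu'$ to $\{D'=0\}$ is purely atomic. By \eqref{eq:BJ} for the pair $(\mu',\nu')$, so is that of $\mu'$. Divide each component of $\{D'>0\}$ into countably many intervals $[u,v]$ with $v-u\le\min_{[u,v]}D'$. Send each point of $(u,v)$ to $\{u,v\}$ by a martingale step, as in \citet{Chacon}, and leave all other points fixed.

This carries $\mu'$ to a purely atomic measure $\zeta$. We have $C_\zeta\le C_{\mu'}+v-u$ on each $[u,v]$, and $C_\zeta=C_{\mu'}$ elsewhere. Thus $\zeta$ still precedes $\nu'$. At each atom $x$ of $\zeta$, a martingale kernel from $\zeta$ to $\nu'$ is dominated by $\nu'/\zeta(\{x\})$. Taking for $N$ the composition of the two kernels gives $Q\ll\nu$.
\end{proof}

Let $\omega_{\mu,\nu}(\eps)$ be the supremum, over all $\eps$-triples, of the infimal loss of an admissible weight. This function is nondecreasing and at most $1$, since $w=0$ is admissible. It vanishes at $0$ by \eqref{eq:G1}.

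\begin{lemma}\label{lem:weights}
{\rm (a)} For $\eps>0$, we have $\omega_{\mu,\nu}(\eps)\le\int\frac{2\eps}{\eps+D}\,d(\mu+3\nu)$.

\noindent{\rm (b)} If $\mu([a,b])=1$ and $D\ge D_0>0$ on $[a,b]$, then $\omega_{\mu,\nu}(\eps)\le4\eps/D_0$.

\noindent{\rm (c)} If $\mu|_Z$ is purely atomic, then $\omega_{\mu,\nu}(\eps)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
We first build a weight $w_F$ which forbids crossing a closed set $F\subset\R$ with bounded complement. If $X\in F$, put $w_F=\one_{\{X\}}$. Otherwise let $(u,v)$ be the component of $\R\setminus F$ containing $X$, and put
\[
w_F=(1-m_u\vee m_v)\one_{[u,v]},\qquad m_k=\frac{\Gamma_1(k)}{\Gamma_1(k)+|k-X|}.
\]
We claim that
\begin{equation}\label{eq:cut}
\Gamma_{w_F}(k)=0\qquad\text{for all }k\in F.
\end{equation}
This is clear if $X\in F$. Otherwise we may assume by symmetry that $k\ge v$. The first entry in \eqref{eq:Gamma} is then zero. The second is nonincreasing in $k\ge v$, and at $k=v$ it is at most $(1-m_v)(\Gamma_1(v)+v-X)-(v-X)=0$. This proves \eqref{eq:cut}.

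\medskip
(a) For $\lambda>0$, let $F_\lambda=\{D\le\lambda\}$ and $O_\lambda=\{D<2\lambda+\eps\}\supset F_\lambda$. We show that
\begin{equation}\label{eq:loss}
\E[1-w_{F_\lambda}(Y)]\le\mu(O_\lambda)+3\nu(O_\lambda).
\end{equation}
Let $(\alpha,\beta)$ be a component of $O_\lambda$, and let $k\in F_\lambda\cap(\alpha,\beta)$. Integrate against $\nu-\mu$ the tent function with support $[\alpha,\beta]$ and peak $1$ at $k$. This gives
\begin{equation}\label{eq:tent}
\nu((\alpha,\beta))\ge\frac{D(\alpha)-D(k)}{k-\alpha}+\frac{D(\beta)-D(k)}{\beta-k}\ge\frac{\lambda+\eps}{k-\alpha}+\frac{\lambda+\eps}{\beta-k}.
\end{equation}
An infinite endpoint is treated by a limit, in which its terms vanish because $D$ is bounded.

Next,
\[
1-w_{F_\lambda}(Y)\le\one_{\{X\in O_\lambda\}}+\one_{\{Y\in O_\lambda\}}+\one_{\{X,Y\notin O_\lambda\}}\big(m_v+\one_{\{Y>v\}}+m_u+\one_{\{Y<u\}}\big).
\]
Suppose that $X,Y\notin O_\lambda$. Then $v$ is the smallest point $k$ of $F_\lambda$ in some component $(\alpha,\beta)$ of $O_\lambda$. Moreover $X\le\alpha$, and $Y>v$ forces $Y\ge\beta$. By \eqref{eq:G1}, \eqref{eq:cross} and \eqref{eq:tent}, this component contributes at most
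\[
\frac{\E\Gamma_1(k)}{k-\alpha}+\Prob(X\le k,\ Y\ge\beta)\le\nu((\alpha,\beta))
\]
to the expectation of the two terms involving $v$. The sum over all components is at most $\nu(O_\lambda)$. The terms involving $u$ are symmetric, and \eqref{eq:loss} follows.

The weights $w_{F_\lambda}$ are jointly measurable in $\lambda$, so we may average them:
\[
w=\int_0^\infty w_{F_\lambda}\,\frac{\eps\,d\lambda}{(\lambda+\eps)^2}.
\]
By convexity, \eqref{eq:G1} and \eqref{eq:cut},
\[
\E\Gamma_w(k)\le(D(k)+\eps)\int_0^{D(k)}\frac{\eps\,d\lambda}{(\lambda+\eps)^2}=D(k),
\]
so $w$ is admissible. A point $x$ lies in $O_\lambda$ exactly when $\lambda>(D(x)-\eps)/2$. These values of $\lambda$ have mass at most $2\eps/(\eps+D(x))$ in the average. Integrating \eqref{eq:loss} proves (a).

\medskip
(b) Let $s=D_0/2$ and $m=\min\{1,(\eps+|B|)/s\}$. The weight $w=1-m$, constant in $y$, has loss at most $2\eps/s$. On $[a-s,b+s]$ we have $D\ge s$, and so
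\[
\E\Gamma_w\le(1-\eps/s)^+(D+\eps)\le D.
\]
For $k\ge b+s$, the first entry in \eqref{eq:Gamma} exceeds the second by $(1-m)B+m(k-X)\ge0$. Thus $\Gamma_w(k)$ equals the first entry, whose expectation is at most $D(k)$. The case $k\le a-s$ is symmetric, so $w$ is admissible.

\medskip
(c) Fix $\delta\in(0,1)$. There is a compact set $H$ with $\mu(H)\ge1-\delta$ which consists of a finite subset of $Z$ and of one interval $[a_0,b_0]$ in each of finitely many, say $M$, components $(a,b)$ of $\{D>0\}$.

As a difference of convex functions, $D$ has a left derivative $\partial_-D$. Call the endpoint $b$ \emph{steep} if $b<\infty$ and $\partial_-D(b)<0$. In that case put $v=b$. Otherwise choose $v\in(b_0,b)$ with
\[
\frac{D(v)}{v-b_0}+\nu((v,b))\le\frac\delta M .
\]
Choose $u<a_0$ symmetrically. Let $F$ be the complement of these $M$ intervals $(u,v)$, and set
\[
w=(1-\delta)\one_{\{X\in H\}}w_F .
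\]
The sets $H$ and $F$ do not depend on the triple, and all limits below are uniform over $\eps$-triples.

We first bound the loss. For $k\in Z$ and $s>0$, \eqref{eq:cross} gives $\Prob(X\le k<Y)\le\nu((k,k+s))+\eps/s$. So this probability tends to zero with $\eps$, and so does $\Prob(Y<k\le X)$. This deals with the points of $H\cap Z$, and with $\Prob(X\le b_0,\,Y>v)$ when $b$ is steep. When $b$ is not steep,
\[
\Prob(X\le b_0,\ Y>v)\le\nu((v,b))+\inf_{b_0<k<b}\frac{D(k)+\eps}{b-k}.
\]
The last term is zero if $b=\infty$, and tends to zero with $\eps$ if $\partial_-D(b)=0$. In all cases,
\[
\E\big[m_v\one_{\{a_0\le X\le b_0\}}\big]\le\frac{D(v)+\eps}{v-b_0}.
\]
Adding the symmetric terms, we find that the loss of $w$ is at most $4\delta+o(1)$.

It remains to see that $w$ is admissible for small $\eps$. The function $\gamma=\E\Gamma_w$ vanishes on $F$ and satisfies $\gamma\le(1-\delta)(D+\eps)$. On any fixed compact subset of $\{D>0\}$ we therefore have $\gamma\le(1-\delta/2)D$ for small $\eps$. By symmetry, only a left neighbourhood of a steep endpoint $b$ needs further attention.

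As $D(k)/(b-k)$ has a positive finite limit when $k\uparrow b$, we can fix $k_0\in(b_0,b)$ with
\[
D(k)\ge(1-\delta/2)D(k_0)\frac{b-k}{b-k_0},\qquad k_0\le k\le b.
\]
The set $H$ does not meet $(k_0,b)$. So, if $X\in H$, both $(X-k)^+$ and $(k-X)^+$ are affine in $k\in[k_0,b]$. If $X\notin H$, then $\Gamma_w=0$. Hence $\gamma$ is convex on $[k_0,b]$. Since $\gamma(b)=0$ and $\gamma(k_0)\le(1-\delta/2)D(k_0)$, we get $\gamma\le D$ on this interval. Thus $\limsup_{\eps\to0}\omega_{\mu,\nu}(\eps)\le4\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Let $\omega_{t,i}=\omega_{\mu_{t,i},\mu_{t+1,i}}$. Lemma \ref{lem:weights} gives (a), (b) and the limit in (c). We may assume that $\eta<1$, and we put $\eta'=\eta/(2dT)$. Randomise with two uniform variables $U_j,U'_j$ for each coordinate, and let $(\Fc_t)$ be the enlarged filtration.

Set $X'_1=X_1$. Suppose that $X'_t$ is $\Fc_t$-measurable and has the prescribed marginals. For each $i$, choose an admissible weight for the $\eps$-triple $(\Fc_t,X_{t,i},X_{t+1,i})$ with loss at most $\omega_{t,i}(\eps)+\eta'$. Apply Lemma \ref{lem:complete} to this weight, with $\eta'$ and $X'_{t,i}$, to obtain $w'$, $Q$ and $p'$. Put $X'_{t+1,i}=X_{t+1,i}$ if $U_{t+1,i}<w'(X_{t+1,i})$. Otherwise let $X'_{t+1,i}$ be the quantile of $Q$ of order $U'_{t+1,i}$.

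The conditional law of $X'_{t+1,i}$ given $\Fc_t$ is $p'$. Hence $X'_{t+1,i}\sim\mu_{t+1,i}$ and $\E[X'_{t+1,i}|\Fc_t]=X'_{t,i}$. The filtration is common to all assets, so $X'$ is an $\R^d$-valued martingale. By construction,
\[
\Prob\big(X'_{t,i}=X_{t,i},\ X'_{t+1,i}\ne X_{t+1,i}\big)\le\omega_{t,i}(\eps)+2\eta'.
\]
These events cover $\{X'\ne X\}$, so $\Prob(X'\ne X)\le\omega(\eps)+\eta$.

Finally, under Assumption \ref{ass}, \eqref{eq:BJ} and Lemma \ref{lem:complete} allow us to take $Q\ll\mu_{t+1,i}$ at every step. We pass from $X$ to $X'$ one coordinate at a time, in order of date. At each step, the current vector is either kept, or has its coordinate $j$ replaced by a draw whose conditional law, given that vector, is absolutely continuous with respect to $\mu_j$. By Fubini's theorem, both options preserve absolute continuity of the law with respect to $\theta$. This completes the proof of (c).
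\end{proof}

\end{document}
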